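# Weak regularity and noncompactness of the subdifferential in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jourani proved that weak regularity and Mordukhovich regularity coincide in finite dimension. We determine the condition on the subdifferential which replaces finite dimensionality. Let $X$ be an Asplund space and $K\subset X^*$ a nonempty weak-star closed convex set. The Mordukhovich regular functions having subdifferential $K$ at a point are all weakly regular there if and only if $K$ is locally norm compact. Moreover, the supremum of their defects of weak regularity on a bounded set $A\subset K$ equals the Hausdorff measure of noncompactness of $A$ relative to $K$. When $K$ is a cone, both results also hold for closed sets. In an arbitrary Banach space, we characterize the sets $K$ for which this formula holds. It holds for all of them exactly when the space does not contain $\ell_1$.

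**Mathematics Subject Classifications (2020):** 49J52, 46B20, 46N10, 47H08.

**Key words:** weak regularity, Mordukhovich regularity, measure of noncompactness, Asplund spaces, spaces not containing $\ell_1$, epi-Lipschitz sets.

## 1 Introduction

Starting from the prox-regular functions of Poliquin and Rockafellar [13], Jourani [10] introduced weakly regular functions and sets. Mordukhovich regularity requires each limiting subgradient at a point to be a Fréchet subgradient. Weak regularity requires in addition that the remainder in the subgradient inequality be locally uniform with respect to the subgradient. The property is related to Spingarn's submonotonicity [17] and to the subsmoothness of Aussel, Daniilidis and Thibault [2]. Uniform inequalities of the same kind are used in the study of calmness and subregularity (see Zheng and Ng [19] and Gfrerer and Kruger [8, Definition 4.8]).

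Jourani showed that the two regularity properties are equivalent in finite dimension [10, Theorem 4.2 and Corollary 4.3]. Drawing on examples of Treiman [18] and of Colombo and Goncharov [6], he also presented a counterexample for a set in Hilbert space. To our knowledge, the exact range of validity of the equivalence has not been determined.

We determine it here in terms of the subdifferential. Let $X$ be an Asplund space. The nonempty sets which occur as the subdifferential of a Mordukhovich regular function are exactly the nonempty weak-star closed convex sets $K\subset X^*$. Let $\mathcal R(K)$ be the class of lower semicontinuous functions which are Mordukhovich regular at $0$ with subdifferential $K$. We prove two results.

* If $K$ is locally norm compact, every member of $\mathcal R(K)$ is weakly regular at $0$. Otherwise $\mathcal R(K)$ contains a continuous function which is Mordukhovich regular at *every* point and is weakly regular at $0$ relative to *no* subgradient. This function is Lipschitz when $K$ is bounded.
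* Let $\omega_f(A)$ measure the lack of uniformity of the subgradient inequality on a nonempty bounded set $A\subset K$. Let $\chi_K(A)$ be the Hausdorff measure of noncompactness of $A$ relative to $K$. Then
$$\sup_{f\in\mathcal R(K)}\omega_f(A)=\chi_K(A).$$

Both statements have versions for closed sets with a prescribed normal cone. Jourani's theorem is the case $\dim X<\infty$, where $\chi_K$ vanishes on bounded subsets of $K$.

The inequality $\omega_f\le\chi_K$ is an elementary covering argument, and the main work lies in the converse. Its linear prototype is Emmanuele's theorem [7]: $X$ does not contain $\ell_1$ if and only if every bounded subset of $X^*$ on which weakly null sequences converge uniformly is relatively compact. The idea of turning sequential properties of a space into differentiability counterexamples is found in Borwein and Fabian [3].

Sections 2 and 3 fix the notation and the tools. Section 4 derives weak regularity from compactness. Section 5 constructs regular functions and sets with a prescribed subdifferential. Sections 6 and 7 prove the two results above in any Banach space, under a condition on $K$ which is automatic in Asplund spaces and necessary for the formula. Section 8 removes this condition when only the inclusion $\partial f(0)\subset K$ is prescribed. It also shows that the equivalence of the two regularities fails in every infinite dimensional Banach space, even for Lipschitz functions and epi-Lipschitz sets.

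## 2 Notations

Unless otherwise stated, $X\ne\{0\}$ is an arbitrary real Banach space. We write $B_X$ for its closed unit ball, $B(x,r)$ for closed balls, $\psi_C$ for the indicator function of $C$, and $t^+=\max(t,0)$. Unqualified topological terms refer to the norm.

For nonempty sets $A,K\subset X^*$ we put
$$\sigma_A(h)=\sup_{y^*\in A}\langle y^*,h\rangle,\qquad e(A,K)=\sup_{y^*\in A}\operatorname{dist}(y^*,K).$$
When $A$ is bounded, its *Hausdorff measure of noncompactness relative to $K$* is
$$\chi_K(A)=\inf\{e(A,F): F\subset K\text{ finite and nonempty}\}.$$
For $A\subset K$, it vanishes exactly when $A$ is relatively compact.

Let $K$ be $w^*$-closed and convex. Separating $z^*$ from $K+rB_{X^*}$ for $0\le r<\operatorname{dist}(z^*,K)$ gives
$$\operatorname{dist}(z^*,K)=\sup_{h\in B_X}\big(\langle z^*,h\rangle-\sigma_K(h)\big),\qquad e(A,K)=\sup_{\|h\|=1}[\sigma_A(h)-\sigma_K(h)]^+. \tag{1}$$

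Homotheties centred at a point $y_0^*$ of a closed convex set $K$ give two further facts. First, $K$ is locally compact if and only if its bounded subsets are relatively compact. Second, $K$ lies in the linear span of $K\cap B(y_0^*,1)$.

## 3 Tools from nonsmooth analysis and Banach space theory

Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous (l.s.c.) and finite at $x$. Its *Fréchet subdifferential* is the closed convex set
$$\partial_Ff(x)=\Big\{x^*\in X^*:\liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge0\Big\}.$$
The *limiting subdifferential* $\partial f(x)$ consists of the $w^*$-limits of sequences $x_k^*\in\partial_Ff(x_k)$ with $x_k\to x$ and $f(x_k)\to f(x)$. The Clarke subdifferential is denoted by $\partial_cf(x)$. Both contain $\partial_Ff(x)$; see [5, 12].

The function $f$ is *Mordukhovich regular* at $x$ if $\partial_Ff(x)=\partial f(x)$. We call it *fully regular* at $x$ if these sets also equal $\partial_cf(x)$. Notions for a closed set $C$ are defined through $\psi_C$. In particular $N(C,x)=\partial\psi_C(x)$.

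Put
$$f^\circ(x;h)=\limsup_{u\to x,\ f(u)\to f(x),\ t\downarrow0}\frac{f(u+th)-f(u)}t .$$

**Lemma 3.1** *One has*
$$\langle x^*,h\rangle\le f^\circ(x;h)\qquad\forall x^*\in\partial f(x)\cup\partial_cf(x),\ \forall h\in X. \tag{2}$$
*Consequently, if $K\subset\partial_Ff(x)$ is nonempty, $w^*$-closed and convex, and $f^\circ(x;\cdot)\le\sigma_K$, then $f$ is fully regular at $x$ and $\partial f(x)=K$.*

**Proof.** Let $x^*\in\partial f(x)$, with associated sequences $x_k$ and $x_k^*$. For each $k$ there is $\tau_k\in\,]0,1/k[$ such that
$$\langle x_k^*,h\rangle\le \tau_k^{-1}\big(f(x_k+\tau_kh)-f(x_k)\big)+1/k.$$
Passing to the limit gives (2) for $x^*$. Clarke subgradients are majorized by Rockafellar's upper subderivative [14], which by its definition is at most $f^\circ(x;\cdot)$. The last assertion follows from (2) by separation. $\diamondsuit$

**Definition 3.1** *A set $K\subset X^*$ is tame if every bounded sequence in $X$ has a subsequence which converges pointwise on $K$.*

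The word is borrowed from the theory of tame families of functions (see [11]). Separable sets are tame, by a diagonal argument. By Rosenthal's $\ell_1$ theorem [15], all subsets of $X^*$ are tame when $X$ contains no isomorphic copy of $\ell_1$. This includes all Asplund spaces. If $X$ contains $\ell_1$, then $B_{X^*}$ is not tame.

We shall use the following two known results.

**(R)** (Rosenthal [15].) *Let $(g_n)$ be a uniformly bounded sequence of real functions on a set, without pointwise convergent subsequence. After passing to a subsequence, there are $\alpha<\beta$ with the following property. For all disjoint finite $P,Q\subset\mathbb N$, some point $s$ satisfies $g_n(s)\le\alpha$ for $n\in P$ and $g_n(s)\ge\beta$ for $n\in Q$.*

**(F)** (Rosenthal [16]; Bourgain, Fremlin and Talagrand [4].) *Let $L$ be a compact Hausdorff space and $\mathcal G\subset C(L)$ a uniformly bounded family in which every sequence has a pointwise convergent subsequence. Then every continuous function in the pointwise closure of $\mathcal G$ is the pointwise limit of a sequence in $\mathcal G$.*

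For metrizable $L$, the closure in (F) is a compact set of Baire-one functions by [16], and [4, Theorem 3F] applies. The general case reduces to this one. Indeed, the pointwise topology of $C(L)$ has countable tightness [1], so one may assume that $\mathcal G=\{g_n:n\in\mathbb N\}$. One then replaces $L$ by its image under $(g_n)_n:L\to\mathbb R^{\mathbb N}$.

## 4 Weak regularity from compactness

In this section $f$ is l.s.c. and finite at $x_0$.

**Definition 4.1** ([10]) *The function $f$ is weakly regular (WR) at $x_0$ relative to $x^*\in\partial f(x_0)$ if there are $s>0$ and a nonnegative function $\varphi$, with $\varphi(0)=0$ and $\varphi(t)=o(t)$ as $t\to0$, such that*
$$\langle y^*,h\rangle\le f(x_0+h)-f(x_0)+\varphi(\|h\|)$$
*for all $\|h\|\le s$ and $y^*\in\partial f(x_0)\cap B(x^*,s)$. It is WR at $x_0$ if this holds for every $x^*\in\partial f(x_0)$.*

We define the *defect* of $f$ at $x_0$ on a nonempty bounded set $A\subset X^*$ by
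$$\omega_f(A)=\limsup_{h\to0,\ h\ne0}\frac{[\sigma_A(h)-f(x_0+h)+f(x_0)]^+}{\|h\|},$$
and we write $\omega_C$ for $\omega_{\psi_C}$. Thus $y^*\in\partial_Ff(x_0)$ means that $\omega_f(\{y^*\})=0$. As in [10, Theorem 4.1],
$$f\text{ is WR at }x_0\text{ relative to }x^*\iff \omega_f\big(\partial f(x_0)\cap B(x^*,s)\big)=0\text{ for some }s>0. \tag{3}$$
For the implication from right to left, take for $\varphi(t)$, with $t>0$ small, the supremum over $\|h\|=t$ of the numerator in the definition of $\omega_f$.

**Theorem 4.1** *If $K=\partial_Ff(x_0)$ is nonempty, then*
$$\omega_f(A)\le\chi_K(A) \tag{4}$$
*for every nonempty bounded $A\subset X^*$. If $K$ is locally compact (possibly empty), the following are equivalent:*

*i) $f$ is Mordukhovich regular at $x_0$;*

*ii) $\omega_f(A)=0$ for every nonempty bounded $A\subset\partial f(x_0)$;*

*iii) $f$ is WR at $x_0$.*

**Proof.** For a nonempty finite $F\subset K$ we have $\omega_f(F)=0$ and $\sigma_A\le\sigma_F+e(A,F)\|\cdot\|$. This gives (4), and hence i) $\Rightarrow$ ii). Relation (3) gives ii) $\Rightarrow$ iii). Taking $y^*=x^*$ in Definition 4.1 gives iii) $\Rightarrow$ i). $\diamondsuit$

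**Example 1** Let $f=f_1+g\circ J$, where $f_1$ is $\mathcal C^1$, $J:X\to Y$ is a compact linear operator and $g$ is locally Lipschitz. By (2), $\partial f(x_0)$ lies in the compact set $\nabla f_1(x_0)+\ell J^*(B_{Y^*})$ for some $\ell>0$. So the two regularity properties are equivalent for $f$.

We next identify the subdifferentials which have to be considered.

**Proposition 4.1** *If $X$ is Asplund and $f$ is Mordukhovich regular at $x_0$, then $\partial f(x_0)$ is convex and $w^*$-closed.*

**Proof.** The set $K=\partial f(x_0)=\partial_Ff(x_0)$ is convex. It is $w^*$-sequentially closed, as one sees by taking $x_k=x_0$ in the definition of $\partial f(x_0)$.

Let $z^*$ lie in the $w^*$-closure of $K\cap rB_{X^*}$, and let $h_n\to0$ with $h_n\neq0$. Choose $y_m^*\in K\cap rB_{X^*}$ with $|\langle y_m^*-z^*,h_n\rangle|<1/m$ for $n\le m$. The dual ball of an Asplund space is $w^*$-sequentially compact (see [12]), so a subsequence of $(y_m^*)$ $w^*$-converges to some $y^*\in K$. Then $\langle y^*,h_n\rangle=\langle z^*,h_n\rangle$ for all $n$. Hence $z^*$ satisfies the Fréchet subgradient inequality along $(h_n)$.

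Since $(h_n)$ was arbitrary, $z^*\in K$. The Krein–Šmulian theorem concludes the proof. $\diamondsuit$

## 5 Regular functions and sets with a prescribed subdifferential

From now on the reference point is $x_0=0$. For a nonempty $w^*$-closed convex set $K\subset X^*$ we consider two classes.

* $\mathcal R(K)$ consists of the l.s.c. functions, finite at $0$, with $\partial_Ff(0)=\partial f(0)=K$. It contains $\sigma_K$.
* $\mathcal R_0(K)$ consists of the continuous real-valued members of $\mathcal R(K)$ which are fully regular at every point and locally Lipschitz on $X\setminus\{0\}$. When $K$ is bounded, we also require them to be Lipschitz on $X$.

**Proposition 5.1** *Let $K\subset X^*$ be nonempty, $w^*$-closed and convex. Let $K_n\subset K$ be nonempty $w^*$-compact convex sets such that $\operatorname{dist}(y^*,K_n)\to0$ for every $y^*\in K$. Then there are $f\in\mathcal R_0(K)$, with $f(0)=0$, and $t_n\downarrow0$ such that*
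$$\sup_{\|h\|=1}\big|t_n^{-1}f(t_nh)-\sigma_{K_n}(h)\big|\to0 \tag{5}$$
*and, for every nonempty bounded $A\subset X^*$,*
$$\omega_f(A)=\limsup_{n\to\infty}e(A,K_n). \tag{6}$$

**Proof.** We interpolate between the support functions $p_n=\sigma_{K_n}$ on a logarithmic scale. We then add a small radial term, which ensures regularity even when the norm is not smooth.

*Step 1: construction.* Let $M_n\ge1$ bound the norms of the elements of $K_1,\dots,K_{n+2}$. Put
$$t_1=1,\qquad t_{n+1}=t_n\exp(-3nM_n),\qquad I_n=[t_{n+1},t_n].$$
Let $\theta(\lambda)=3\lambda^2-2\lambda^3$. For $t\in I_n$ define
$$\theta_n(t)=\theta\Big(\frac{\log(t_n/t)}{3nM_n}\Big),\qquad P(t,x)=(1-\theta_n(t))\,p_n(x)+\theta_n(t)\,p_{n+1}(x).$$
For $t\ge1$ put $P(t,x)=p_1(x)$.

Since $\theta'(0)=\theta'(1)=0$, we have $P(t,x)=\sum_j\alpha_j(t)p_j(x)$, where $(\alpha_j)$ is a locally finite $\mathcal C^1$ partition of unity on $]0,\infty[$. Since $0\le\theta'\le3/2$ on $[0,1]$,
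$$|\partial_tP(t,x)|\le\frac{\|x\|}{nt}\qquad(t\in I_n). \tag{7}$$

Choose a continuous nondecreasing $\eta:[0,\infty[\,\to[0,1]$ with $\eta(0)=0$ and $\eta(t_{n+1})=1/n$. Let $w(t)=\int_0^t\eta$, and set
$$f(0)=0,\qquad f(x)=P(\|x\|,x)+w(\|x\|)\quad(x\ne0).$$
This function is locally Lipschitz off $0$. For $\|x\|\in I_n$ and $n\ge2$,
$$|P(\|x\|,x)|\le M_{n-1}t_n\le M_{n-1}\exp\big(-3(n-1)M_{n-1}\big)\le\frac1{3(n-1)}.$$
So $f$ is continuous at $0$. For $\|h\|=1$ we have $f(t_nh)=t_np_n(h)+w(t_n)$, which gives (5).

*Step 2: regularity at $x\ne0$.* Put $r=\|x\|$ and $c=\partial_tP(r,x)+\eta(r)$. By (7), $0\le c\le2\eta(r)$. Hence
$$g(u)=P(r,u)+c\|u\|$$
is continuous and sublinear.

Near $x$ we can write $f=G\circ\Phi$, where, for a finite set $J$,
$$\Phi(u)=\big(\|u\|,(p_j(u))_{j\in J}\big),\qquad G(t,(s_j))=\sum_{j\in J}\alpha_j(t)s_j+w(t).$$
Here $\Phi$ is Lipschitz, $G$ is $\mathcal C^1$, and $g=\nabla G(\Phi(x))\circ\Phi$. Thus the Lipschitz constant of $f-g$ on $B(x,\delta)$ tends to $0$ with $\delta$. As $g$ is convex and continuous, it follows that
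$$\partial_Ff(x)=\partial g(x),\qquad f^\circ(x;\cdot)=g^\circ(x;\cdot)=\sigma_{\partial g(x)}.$$
By Lemma 3.1, $f$ is fully regular at $x$. The sublinearity of $g$ also gives
$$f^\circ(x;h)\le g(h)\le\sigma_K(h)+2\eta(\|x\|)\|h\|. \tag{8}$$

*Step 3: the defect.* Since $\sigma_A\le p_j+e(A,K_j)\|\cdot\|$ for each $j$, we have
$$\sigma_A(h)-f(h)\le\max\{e(A,K_n),e(A,K_{n+1})\}\,\|h\|\qquad(\|h\|\in I_n).$$
This proves the inequality $\le$ in (6). The reverse inequality follows from (5) and (1). Taking $A=\{y^*\}$ with $y^*\in K$, we get $K\subset\partial_Ff(0)$.

*Step 4: regularity at $0$.* Integrating (8) along a segment yields, for every $\delta>0$,
$$f(v)-f(u)\le\sigma_K(v-u)+2\eta(\delta)\|v-u\|\qquad(u,v\in B(0,\delta)). \tag{9}$$
If the segment contains $0$, one splits it there and uses the continuity of $f$. Relation (9) gives $f^\circ(0;\cdot)\le\sigma_K$. By Lemma 3.1, $f$ is fully regular at $0$ and $\partial f(0)=K$. Finally, (9) shows that $f$ is Lipschitz when $K$ is bounded. $\diamondsuit$

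The choice $K_n=K\cap B(y_0^*,n)$, with $y_0^*\in K$, shows that $\mathcal R_0(K)$ is never empty. For sets we use a different construction.

**Proposition 5.2** *Let $K\subset X^*$ be a nonempty $w^*$-closed convex cone. Let $(v_n)\subset X$ and $(z_n^*)\subset K$ be bounded sequences such that*
$$\limsup_n\langle y^*,v_n\rangle\le0\quad\forall y^*\in K,\qquad \limsup_n\langle z_n^*,v_n\rangle<0.$$
*Then there is a closed set $C\ni0$, fully regular at $0$ with $N(C,0)=K$, such that for every nonempty bounded $A\subset X^*$*
$$\omega_C(A)\ge\limsup_n\frac{\sigma_A(v_n)}{\|v_n\|}. \tag{10}$$

**Proof.** Let $T=\{h\in X:\sigma_K(h)\le0\}$, so that $\sigma_K=\psi_T$. For $h\in T$ we have $\langle z_n^*,v_n+h\rangle\le\langle z_n^*,v_n\rangle$. Hence, after discarding finitely many terms, there is $c>0$ with $\|v_n+h\|\ge c$ for all $n$ and all $h\in T$. Put
$$C=T+\big(\{0\}\cup\{v_n/n:n\ge1\}\big).$$
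This is the sum of a closed set and a compact set, so it is closed. Since $C+T\subset C$, we have $\psi_C^\circ(0;\cdot)\le\psi_T=\sigma_K$.

Let $y^*\in K$. Then $y^*\le0$ on $T$. If $x=v_n/n+h$ with $h\in T$, then $\|x\|\ge c/n$ and
$$\langle y^*,x\rangle\le n^{-1}\langle y^*,v_n\rangle^+\le c^{-1}\langle y^*,v_n\rangle^+\|x\|.$$
When such points $x$ tend to $0$, their indices $n$ tend to infinity. Thus $y^*\in\partial_F\psi_C(0)$, and Lemma 3.1 applies. The points $v_n/n\in C$ give (10). $\diamondsuit$

Proposition 5.1 also shows that, without compactness, assertion ii) of Theorem 4.1 is strictly stronger than weak regularity.

**Example 2** Let $H=\ell_2(\mathbb N\times\mathbb N)$, with orthonormal basis $(b_{k,j})$, and define $D$ by $Db_{k,j}=b_{k,j}/k$. Let $(i_n)$ enumerate $\mathbb N\times\mathbb N$. In the Hilbert space $H\times H$ put
$$K=\{(D\lambda,\lambda):\|\lambda\|\le1\},\qquad K_n=\{(D\lambda,\lambda)\in K:\lambda_{i_n}\le1/2\}.$$
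For each $x^*\in K$ we have $K\cap B(x^*,1/4)\subset K_n$ for large $n$. So Proposition 5.1 gives a Lipschitz function $f$ which is WR at $0$, although $\omega_f(K)\ge1/2$.

The restriction $f_1(h)=f(h,0)$ is not WR at $0$. Indeed, $0$ and all the vectors $b_{k,j}/k$ belong to $\partial_Ff_1(0)$. For fixed $k$ and $i_n=(k,j)$, relation (5) gives
$$f_1(t_nb_{k,j})=t_n\Big(\frac1{2k}+o(1)\Big)\qquad(j\to\infty).$$
Hence $\omega_{f_1}(\partial f_1(0)\cap B(0,1/k))\ge1/(2k)$ for every $k$. In particular, the composition rule stated in [10, Theorem 8.2] needs an additional hypothesis in infinite dimension.

## 6 Weak regularity from Mordukhovich regularity: a characterization

For tame sets, the compactness assumption of Theorem 4.1 is the weakest possible assumption on the subdifferential.

**Theorem 6.1** *Let $K\subset X^*$ be nonempty, $w^*$-closed, convex and tame. The following are equivalent:*

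*i) $K$ is locally compact;*

*ii) every $f\in\mathcal R(K)$ is WR at $0$;*

*iii) every $f\in\mathcal R_0(K)$ is WR at $0$ relative to at least one element of $K$.*

*If $K$ is a cone, they are also equivalent to:*

*iv) every closed set $C$ with $\psi_C\in\mathcal R(K)$ is WR at $0$ relative to at least one element of $K$.*

We first extract from noncompactness the sequences needed for the constructions of Section 5.

**Lemma 6.1** *Let $K$ be as in Theorem 6.1 and not locally compact. Then there are bounded sequences $(u_n)\subset X$ and $(y_n^*),(z_n^*)\subset K$ such that*
$$\langle y^*,u_n\rangle\to0\quad\forall y^*\in K,\qquad\langle y_n^*,u_n\rangle\ge1,\qquad\langle z_n^*,u_n\rangle\le-1 .$$

**Proof.** Choose $R$ such that $L=K\cap RB_{X^*}$ is not compact. The restrictions to $L$ of the elements of $B_X$ do not form a totally bounded set for the uniform norm. Indeed, a finite $\varepsilon$-net $d_1,\dots,d_m$ would give
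$$\|y^*-z^*\|\le\max_i|\langle y^*-z^*,d_i\rangle|+2\varepsilon\qquad(y^*,z^*\in L),$$
and the existence of such nets for all $\varepsilon$ would make $L$ totally bounded.

Hence there are $c>0$ and $d_n\in B_X$ with $\sup_{y^*\in L}|\langle y^*,d_n-d_m\rangle|>c$ for $n\ne m$. By tameness we may assume that $(d_n)$ converges pointwise on $K$. The vectors $w_n=\pm(2/c)(d_{2n}-d_{2n+1})$ then tend to $0$ pointwise on $K$. With suitable signs, $\langle a_n^*,w_n\rangle\ge2$ for some $a_n^*\in L$.

Let $a^*\in L$ be a $w^*$-cluster point of $(a_n^*)$. Given $k$, choose $m\ge k$ with $|\langle a^*,w_m\rangle|<1$. Then choose $n>m$ with $|\langle a_n^*,w_m\rangle|<1$ and $|\langle a_m^*,w_n\rangle|<1$. The elements
$$u_k=w_m-w_n,\qquad y_k^*=a_m^*,\qquad z_k^*=a_n^*$$
have the required properties. $\diamondsuit$

**Proof of Theorem 6.1.** Theorem 4.1 gives i) $\Rightarrow$ ii), and ii) implies iii) and iv). Suppose that i) fails, and take the sequences of Lemma 6.1.

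Let $x^*\in K$, $s>0$ and $A=K\cap B(x^*,s)$. There is $\tau\in\,]0,1[$ such that $(1-\tau)x^*+\tau y_n^*\in A$ for all $n$. Therefore $\liminf_n\sigma_A(u_n)\ge\tau$, and
$$\liminf_n\frac{\sigma_A(u_n)}{\|u_n\|}>0. \tag{11}$$

With $R=\sup_n\|z_n^*\|$, put
$$K_n=\{y^*\in K:\|y^*\|\le R+n,\ \langle y^*,u_n\rangle\le0\}.$$
This set is convex and $w^*$-compact, and it contains $z_n^*$. For $y^*\in K$, let $\lambda_n=\langle y^*,u_n\rangle^+$. The point $(y^*+\lambda_nz_n^*)/(1+\lambda_n)$ belongs to $K_n$ for large $n$ and converges to $y^*$. So Proposition 5.1 provides $f\in\mathcal R_0(K)$, which does not depend on $x^*$ or $s$.

As $\sigma_{K_n}(u_n)\le0$, relations (1), (6) and (11) give $\omega_f(A)>0$. By (3), $f$ is WR at $0$ relative to no $x^*\in K$. Thus iii) fails.

If $K$ is a cone, apply Proposition 5.2 with $v_n=u_n$. Relations (10) and (11) show in the same way that iv) fails. $\diamondsuit$

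By Proposition 4.1, no side condition remains in Asplund spaces.

**Corollary 6.1** *Let $X$ be Asplund, let $f$ be l.s.c. and Mordukhovich regular at $0$, and suppose that $K=\partial f(0)$ is nonempty. If $K$ is locally compact, then $f$ is WR at $0$. Otherwise some $g\in\mathcal R_0(K)$ is WR at $0$ relative to no subgradient.*

Tameness cannot be omitted from Theorem 6.1.

**Example 3** Let $X=\ell_1$, $K=X^*$ and $f\in\mathcal R(K)$. Suppose that $(f(t_nd_n)-f(0))/t_n\le M$ for some $M$, some unit vectors $d_n$ and some $t_n\downarrow0$. Then $\limsup_n\langle y^*,d_n\rangle\le M$ for all $y^*\in X^*$. By homogeneity $(d_n)$ is weakly null, which contradicts Schur's theorem. Thus $(f(h)-f(0))/\|h\|\to+\infty$ as $h\to0$. So $f$ is WR at $0$, although $K$ is not locally compact.

## 7 The defect of weak regularity

We now show that estimate (4) is exact, and we determine when this is so.

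**Theorem 7.1** *Let $X$ be a Banach space and $K\subset X^*$ a nonempty $w^*$-closed convex set. The following are equivalent:*

*i) $K$ is tame;*

*ii) for every nonempty bounded $A\subset K$,*
$$\sup_{f\in\mathcal R(K)}\omega_f(A)=\chi_K(A); \tag{12}$$

*iii) every nonempty bounded $A\subset K$ such that $\omega_f(A)=0$ for all $f\in\mathcal R(K)$ is relatively compact.*

*When they hold, the supremum in (12) may be restricted to $\mathcal R_0(K)$. If $K$ is a cone, it may instead be restricted to indicator functions. If $K$ is separable, a single $f\in\mathcal R_0(K)$ attains it for all $A$.*

The proof requires two lemmas. The first realizes $\chi_K(A)$ along a sequence of directions, with no separability assumption and no loss in the constant.

**Lemma 7.1** *Let $K$ be nonempty, $w^*$-closed, convex and tame. Let $A\subset K$ be bounded with $\rho=\chi_K(A)>0$. Then there are unit vectors $d_n\in X$ and $a\in\mathbb R$ such that*
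$$\sigma_A(d_n)\to a+\rho,\qquad\limsup_n\langle y^*,d_n\rangle\le a\quad\forall y^*\in K. \tag{13}$$

**Proof.** Fix $y_0^*\in K$. For a nonempty finite $F\subset K$, the set $\operatorname{co}F$ is a compact subset of $K$, so $e(A,\operatorname{co}F)\ge\rho$. By (1), for each $\varepsilon\in\,]0,\rho[$ there is a unit vector $d_{F,\varepsilon}$ with
$$\sigma_A(d_{F,\varepsilon})\ge\sigma_F(d_{F,\varepsilon})+\rho-\varepsilon .$$
Direct the pairs $(F,\varepsilon)$ by letting $F$ increase and $\varepsilon$ decrease. Along a subnet, $d_{F,\varepsilon}$ converges weak-star to some $d^{**}\in B_{X^{**}}$, and $\sigma_A(d_{F,\varepsilon})$ converges to a real number, which we write as $a+\rho$. Then
$$\langle d^{**},y^*\rangle\le a\qquad\forall y^*\in K. \tag{14}$$

Consider the convex set
$$E=\{(v,t)\in B_X\times\mathbb R:\sigma_K(v)\le t\}.$$
We claim that $(d^{**},a)$ lies in the $w^*$-closure of $E$ in $X^{**}\times\mathbb R$. If not, there is $(z^*,\lambda)\in X^*\times\mathbb R$ with
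$$\langle d^{**},z^*\rangle-\lambda a>\sup_{(v,t)\in E}\big(\langle z^*,v\rangle-\lambda t\big). \tag{15}$$
Since $\{0\}\times\mathbb R_+\subset E$, we have $\lambda\ge0$. Adding a small positive multiple of $(y_0^*,1)$ to $(z^*,\lambda)$ does not increase the right side of (15), and it preserves the strict inequality. After normalization we may therefore assume that $\lambda=1$.

By (1), the right side of (15) is then $\operatorname{dist}(z^*,K)$. By (14), the left side is at most $\langle d^{**},z^*-y^*\rangle\le\|z^*-y^*\|$ for every $y^*\in K$. This contradiction proves the claim.

Let $L=K\cap B(y_0^*,1)$, with the $w^*$-topology, and adjoin to it two isolated points $p$ and $q$. To each unit vector $d$ and each $(v,t)\in E$ with $|t-a|<1$, associate the continuous function $g$ given by
$$g(y^*)=\langle y^*,d-v\rangle\quad(y^*\in L),\qquad g(p)=\sigma_A(d),\qquad g(q)=t .$$
These functions form a uniformly bounded family, which satisfies the hypothesis of (F) because $K$ is tame.

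On any finite subset of $L$, we can approximate $d^{**}$ both by $d$, taken from the subnet, and by $v$, given by the claim. At the same time $\sigma_A(d)$ can be taken close to $a+\rho$ and $t$ close to $a$. So the pointwise closure of the family contains the continuous function equal to $0$ on $L$, to $a+\rho$ at $p$ and to $a$ at $q$.

By (F), there are unit vectors $d_n$ and points $(v_n,s_n)\in E$ such that
$$\sigma_A(d_n)\to a+\rho,\qquad s_n\to a,\qquad \langle y^*,d_n-v_n\rangle\to0\quad\forall y^*\in L.$$
The last convergence extends to the linear span of $L$, and hence to $K$. Since $\langle y^*,d_n\rangle\le\langle y^*,d_n-v_n\rangle+s_n$ for $y^*\in K$, we obtain (13). $\diamondsuit$

The second lemma uses the lifting of the Haar measure along an independent sequence. This is a classical device in the theory of spaces containing $\ell_1$ (compare Haydon [9]).

**Lemma 7.2** *Let $K$ be $w^*$-closed, convex and not tame. Then $K$ contains a weakly convergent sequence $(y_n^*)$, without norm convergent subsequence, such that $\omega_f(\{y_n^*:n\ge1\})=0$ for every $f\in\mathcal R(K)$.*

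**Proof.** Fix $y_0^*\in K$. The $w^*$-compact set $L=K\cap B(y_0^*,1)$ is not tame, since its linear span contains $K$. Take a bounded sequence $(d_n)\subset X$ and numbers $\alpha<\beta$ satisfying the conclusion of (R) on $L$. Consider the $w^*$-compact set
$$M=\{y^*\in L:\langle y^*,d_n\rangle\notin\,]\alpha,\beta[\ \text{ for all }n\}.$$
On $M$, put $r_n(y^*)=1$ if $\langle y^*,d_n\rangle\ge\beta$, and $r_n(y^*)=-1$ otherwise. The map $(r_n)_n:M\to\{-1,1\}^{\mathbb N}$ is continuous. It is onto, by (R) and compactness.

By the Hahn–Banach and Riesz theorems, there is a Radon probability $\mu$ on $M$ whose image under this map is the Haar measure. The functions $r_n$ are then orthonormal in $L^2(\mu)$ and have mean zero. Define a bounded operator $S:L^2(\mu)\to X^*$ by
$$\langle Sg,h\rangle=\int_M g(y^*)\langle y^*,h\rangle\,d\mu(y^*),$$
and put $y_n^*=S(1+r_n)$.

As $(1+r_n)\mu$ is a probability, we have $\langle y_n^*,\cdot\rangle\le\sigma_L$, so $y_n^*\in L$. The sequence $(y_n^*)$ converges weakly to $S1$. No subsequence converges in norm, because
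$$\langle y_n^*-S1,d_n\rangle=\int_M r_n(y^*)\langle y^*,d_n\rangle\,d\mu(y^*)\ge\frac{\beta-\alpha}2 .$$

Let $f\in\mathcal R(K)$, and let $h_k\to0$ with $h_k\ne0$ and $f(h_k)<\infty$. The functions
$$\phi_k(y^*)=\frac{[\langle y^*,h_k\rangle-f(h_k)+f(0)]^+}{\|h_k\|}$$
are $w^*$-continuous and $1$-Lipschitz, and they tend to $0$ pointwise on $K$. In particular they are uniformly bounded on $M$. Jensen's inequality and dominated convergence give
$$\sup_n\phi_k(y_n^*)\le\sup_n\int_M(1+r_n)\phi_k\,d\mu\le2\int_M\phi_k\,d\mu\longrightarrow0 .$$
Hence the defect of $f$ on $\{y_n^*:n\ge1\}$ is zero. $\diamondsuit$

**Proof of Theorem 7.1.** The implication ii) $\Rightarrow$ iii) is immediate, and iii) $\Rightarrow$ i) follows from Lemma 7.2.

i) $\Rightarrow$ ii). By (4), only the lower bound has to be proved. We may assume that $\rho=\chi_K(A)>0$, since the classes involved are nonempty. Take $(d_n)$ and $a$ from Lemma 7.1. Fix $\varepsilon>0$ and $y_0^*\in K$, and put
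$$K_n=\{y^*\in K\cap B(y_0^*,n):\langle y^*,d_n\rangle\le a+\varepsilon\}.$$
Each element of $K$ lies in $K_n$ for large $n$. After discarding finitely many terms, Proposition 5.1 applies. By (1) and (6), it gives $f\in\mathcal R_0(K)$ with
$$\omega_f(A)\ge\lim_n\big(\sigma_A(d_n)-a-\varepsilon\big)=\rho-\varepsilon .$$
This proves (12), with the supremum taken over $\mathcal R_0(K)$.

*The case of a cone.* Here (13) implies $a\ge0$ and, by homogeneity, $\limsup_n\langle y^*,d_n\rangle\le0$ for all $y^*\in K$. Since $\rho>0$, the set $K$ is not locally compact. Take $(u_m)$ and $(z_m^*)$ from Lemma 6.1, and let $z^*\in K$ be a $w^*$-cluster point of $(z_m^*)$. Choose $m(n)\ge n$ with
$$\langle z_{m(n)}^*,d_n\rangle\le\langle z^*,d_n\rangle+1/n,$$
and put $v_n=d_n+\varepsilon u_{m(n)}$. Then
$$\limsup_n\langle y^*,v_n\rangle\le0\quad\forall y^*\in K,\qquad\limsup_n\langle z_{m(n)}^*,v_n\rangle\le-\varepsilon .$$
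Let $R$ bound the norms of the $u_m$ and of the elements of $A$. For $\varepsilon<\rho/R^2$, Proposition 5.2 gives a closed set $C$ with $\psi_C\in\mathcal R(K)$ and
$$\omega_C(A)\ge\frac{\rho-\varepsilon R^2}{1+\varepsilon R}.$$
It remains to let $\varepsilon\downarrow0$.

*The separable case.* Let $(x_j^*)$ be dense in $K$, and apply Proposition 5.1 to $K_n=\operatorname{co}\{x_1^*,\dots,x_n^*\}$. These sets are compact, so $e(A,K_n)\ge\chi_K(A)$ for all $A$ and $n$. By (4) and (6), $\omega_f(A)=\chi_K(A)$ for all $A$. $\diamondsuit$

The facts recalled after Definition 3.1 now give the following.

**Corollary 7.1** *For a Banach space $X$, the following are equivalent:*

*i) $X$ contains no isomorphic copy of $\ell_1$;*

*ii) formula (12) holds for all nonempty $w^*$-closed convex $K\subset X^*$ and all nonempty bounded $A\subset K$;*

*iii) formula (12) holds for $K=B_{X^*}$ and all nonempty $A\subset K$.*

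*In particular, ii) holds in every Asplund space.*

**Remark 1** Separability is necessary for the last assertion of Theorem 7.1. A nonseparable $K$ contains an uncountable bounded $r$-separated set for some $r>0$. Given $f\in\mathcal R(K)$, there is an integer $m$ such that infinitely many points $y^*$ of this set satisfy $\langle y^*,h\rangle\le f(h)-f(0)+r\|h\|/4$ for $\|h\|\le1/m$. These points form a set $A$ with $\omega_f(A)\le r/4<r/2\le\chi_K(A)$.

## 8 Weak regularity of Lipschitz functions and epi-Lipschitz sets

If the subdifferential is only required to be contained in $K$, tameness is no longer needed.

**Theorem 8.1** *Let $X$ be any Banach space and $K\subset X^*$ a nonempty $w^*$-closed convex set. The following are equivalent:*

*i) $K$ is locally compact;*

*ii) every l.s.c. function $f$ which is Mordukhovich regular at $0$, with $\partial f(0)\subset K$, is WR at $0$;*

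*iii) every Lipschitz function $f$ which is fully regular at all points, with $\partial f(0)\subset K$, is WR at $0$ relative to at least one subgradient.*

**Proof.** Theorem 4.1 gives i) $\Rightarrow$ ii). The implication ii) $\Rightarrow$ iii) holds because $\partial_cf(0)\ne\emptyset$ for Lipschitz $f$.

Suppose that i) fails, and choose $R$ such that $K\cap RB_{X^*}$ is not compact. If this set is tame, call it $L$. Otherwise apply Lemma 7.2 to it, and let $L$ be the closed convex hull of the resulting sequence. This hull is separable, hence tame. It is weakly compact by Krein's theorem, hence $w^*$-compact.

In both cases $L\subset K$ is convex, $w^*$-compact, tame and not compact. By Theorem 6.1, some $f\in\mathcal R_0(L)$ violates iii). $\diamondsuit$

A closed set $C$ is *epi-Lipschitz* at $x\in C$ if there are $d\in X$ and $\varepsilon>0$ such that $C\cap B(x,\varepsilon)+tB(d,\varepsilon)\subset C$ for $0<t<\varepsilon$. The epigraph of a Lipschitz function has this property at all of its points.

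**Corollary 8.1** *Let $X$ be an infinite dimensional Banach space.*

*i) There is a Lipschitz function on $X$ which is fully regular at every point and is WR at $0$ relative to no subgradient.*

*ii) There is a closed set $C\ni0$ in $X$ which is epi-Lipschitz and fully regular at all of its points, and is WR at $0$ relative to no normal.*

**Proof.** For i), apply Theorem 8.1 with $K=B_{X^*}$.

The properties in ii) are invariant under isomorphisms. So we may assume that $X=Y\times\mathbb R$, with the sum norm. Take $f$ on $Y$ as in i), with $f(0)=0$ and Lipschitz constant $\ell$, and let $C=\operatorname{epi}f$.

Regularity is clear at interior points of $C$. Let $(x^*,-\lambda)$ be a limiting or Clarke normal to $C$ at $(x,f(x))$. If $\gamma>f^\circ(x;h)$, then $\psi_C^\circ((x,f(x));(h,\gamma))\le0$. By (2), $\langle x^*,h\rangle\le\lambda\gamma$ for all such pairs $(h,\gamma)$. Hence either $(x^*,\lambda)=(0,0)$, or $\lambda>0$ and $x^*/\lambda\in\partial_cf(x)=\partial_Ff(x)$. Conversely, every element of $\mathbb R_+(\partial_Ff(x)\times\{-1\})$ is a Fréchet normal. So $C$ is fully regular at all of its points, and
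$$N(C,0)=\mathbb R_+\big(\partial f(0)\times\{-1\}\big).$$

Every relative neighbourhood of a point of $N(C,0)$ contains a set $\lambda(A\times\{-1\})$, where $\lambda>0$ and $A=\partial f(0)\cap B(x^*,s)$ for some $x^*\in\partial f(0)$ and $s>0$. Testing at the points $(h,f(h))\in C$, we obtain
$$\omega_C\big(\lambda(A\times\{-1\})\big)\ge\frac{\lambda\,\omega_f(A)}{1+\ell}>0 .$$
Relation (3) completes the proof. $\diamondsuit$
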